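# A Zero-One Law for Polynomial-time Dimension and the Learnability of Circuit Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how learnability governs the polynomial-time dimension of circuit classes. Firstly, we prove an unconditional zero-one law. Every class closed under nonuniform $\mathrm{AC}^0$ reductions, such as $\mathrm{ACC}^0$, $\mathrm{TC}^0$ or P/poly, has p-dimension 0 or 1, and the same is true of its dimension in EXP. The p-dimension is 0 exactly when the class can be learned on-line, in lexicographic order, with a mistake rate whose lower limit is zero. Secondly, we show that every PAC learnable class of this kind has p-dimension 0 if $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. For P/poly this hypothesis is also necessary. This answers, for circuit classes, a question of Gavaldà, López-Valdés, Mayordomo and Vinodchandran. Thirdly, we construct an oracle relative to which P/poly is PAC learnable under the uniform distribution and has p-measure 0, yet has p-dimension 1.

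## 1 Introduction

A learning algorithm, in the PAC model of Valiant [29] or the on-line model of Littlestone [19], finds regularities in every concept of a class. Learnable classes should therefore be small. Lutz's resource-bounded measure [21] and dimension [22] make this precise: a class is small if an efficient gambler profits from betting on its members. The aim of relating the two theories is to deduce nonlearnability from size, and size bounds from learning algorithms.

Lindner, Schuler and Watanabe [18] proved, under a derandomization hypothesis, that PAC learnable subclasses of P/poly have measure 0 in EXP. Our starting point is the work of Gavaldà, López-Valdés, Mayordomo and Vinodchandran [7]. They showed that on-line learning with $o(2^n)$ mistakes gives p-dimension 0 (see also Hitchcock [12]) and that PAC learning gives pspace-dimension 0. They closed by asking for a connection between PAC learning and p-dimension. The resource bound matters here. P/poly unconditionally has dimension 0 for polynomial-space gamblers [22] and for other powerful gamblers [10, 13], so those dimensions cannot witness the nonlearnability of circuits.

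In the theory of dimension itself, zero-one laws were proved by Fortnow, Hitchcock, Pavan, Vinodchandran and Wang [5] for space-bounded dimensions. Their method uses a characterization by Kolmogorov complexity, whose polynomial-time analogue is false if one-way functions exist [24]. Moser [23] obtained a time-bounded law for the particular class BPP by derandomization. We know of no earlier law of this kind for the p-dimension of circuit classes.

We prove three results. Firstly, every class closed under nonuniform $\mathrm{AC}^0$ reductions has p-dimension 0 or 1. In fact, if a quasipolynomial-time gambler infinitely often saves $N/(\log N)^c$ of the first $N$ bits of each member, then a polynomial-time learner infinitely often predicts all but $o(N)$ of them.

Secondly, we use this law to show that such a class has p-dimension 0 if it is PAC learnable and $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. Under that hypothesis, any positive p-dimension implies inherent unpredictability. For P/poly it also rules out natural proofs against size $2^{n-o(n)}$.

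Finally, we show that the second result has no relativizing extension to learners for the uniform distribution, or to natural proofs against size $2^{(1-\epsilon)n}$. The oracle also separates measure from dimension for P/poly. Relative to it, the hypothesis of positive dimension holds while the hypothesis of nonzero measure fails.

## 2 Preliminaries

A language $L$ is identified with its characteristic sequence in the standard order. We write $L[i]$ for its $i$-th bit and $L\upharpoonright N$ for its first $N$ bits. The strings $L^{=n}$, $L^{<n}$ and $L^{\le n}$ are the parts of this sequence that correspond to the indicated lengths. Logarithms are in base 2 unless written $\ln$. The resource bounds p and $\mathrm p_2$ are time $N^{O(1)}$ and $2^{(\log N)^{O(1)}}$ on inputs of length $N$.

### 2.1 Effective dimension

A *martingale* is a function $d:\{0,1\}^*\to[0,\infty)$ with $2d(w)=d(w0)+d(w1)$. The $s$-gales of [22] are the functions $2^{(s-1)|w|}d(w)$, so dimension can be stated in terms of martingales.

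**Definition.** Let $\Delta\in\{\mathrm p,\mathrm p_2\}$ and let $X$ be a class of languages.

1. $\mu_\Delta(X)=0$ if some $\Delta$-computable martingale is unbounded on every $L\in X$.
2. $\dim_\Delta(X)$ is the infimum of the $s\ge 0$ for which some $\Delta$-computable martingale satisfies $\limsup_N 2^{(s-1)N}d(L\upharpoonright N)=\infty$ for every $L\in X$.
3. $\dim(X\mid\mathrm{EXP})=\dim_{\mathrm p_2}(X\cap\mathrm{EXP})$.

We have $\dim_{\mathrm p_2}(X)\le\dim_{\mathrm p}(X)\le1$. The class E does not have p-measure 0 [21], so every class containing it has p-dimension 1. Every $\Delta$-computable martingale is bounded above by a positive, rational-valued martingale that is computable exactly in $\Delta$ [14].

**Definition.** A martingale $d$ is *rapid* on $X$ if there is an integer $c\ge1$ such that every $L\in X$ satisfies
$$\log d(L\upharpoonright N)\ge N/(\log N)^c\quad\text{for infinitely many }N.$$
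The constant $c$ must be the same for all $L$.

### 2.2 Learning models

The first model is on-line learning with the examples in lexicographic order.

**Definition.** A class $X$ is *predictable* if there is a deterministic polynomial-time $P:\{0,1\}^*\to\{0,1\}$ such that every $L\in X$ satisfies
$$\liminf_{N\to\infty}\frac{\#\{i<N\mid P(L\upharpoonright i)\ne L[i]\}}{N}=0.$$

For PAC learning we use a formulation that does not mention hypotheses.

**Definition.** A class $\mathcal C$ is *PAC learnable* if there is a probabilistic polynomial-time algorithm, and for each $L\in\mathcal C$ a polynomial $m_L$, with the following property. Take any distribution on $\{0,1\}^n$ and any $m\ge m_L(n)$. Given $m$ independent examples labeled by $L$ and one more independent instance, the algorithm outputs the label of that instance with probability at least $9/10$.

Suppose that a class with polynomial-size representations is learnable in Valiant's sense, by any polynomial-time evaluable hypotheses. Then it satisfies this definition: run the learner with accuracy and confidence parameters $1/20$ and evaluate its hypothesis. A class that is not PAC learnable is *inherently unpredictable*.

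### 2.3 Closed concept classes

**Definition.** A class $\mathcal C$ is *closed* if, for every $L\in\mathcal C$, it contains all languages computed by nonuniform polynomial-size, constant-depth circuits with AND, OR, NOT and $L$-oracle gates.

The nonuniform classes $\mathrm{AC}^0$, $\mathrm{AC}^0[m]$, $\mathrm{ACC}^0$, $\mathrm{TC}^0$, $\mathrm{NC}^1$, P/poly and PSPACE/poly are closed. We use the standard fact that the parity and the majority of $O(\log^2 n)$ bits have constant-depth circuits of size polynomial in $n$.

## 3 Dimension and on-line learning

This section proves the zero-one law. For arbitrary classes, prediction error and dimension take intermediate values [6, 7]. Closure under polynomial-time many-one reductions does not exclude intermediate dimensions either [1].

**Theorem 3.1** *Let $X$ be a closed class, or the intersection of a closed class with EXP. The following are equivalent.*

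1. $\dim_{\mathrm p}(X)=0$.
2. $\dim_{\mathrm p_2}(X)<1$.
3. *Some $\mathrm p_2$-computable martingale is rapid on $X$.*
4. *$X$ is predictable.*

*The theorem holds relative to every oracle.*

Parities have been used to amplify weak learners that receive random examples [2] or ask membership queries [3]. Those reductions need labels from all over the truth table, whereas a gambler has seen only a prefix. We apply amplification to consecutive blocks, which lets us predict a small fraction of the blocks almost entirely. We then repeat the argument inside each remaining block. The unpredicted positions lose a fixed fraction of their mass at every scale, as a porous set does in fractal geometry.

We need Levin's version of Yao's XOR lemma [17, 9]. We include the proof in order to fix the algorithmic form.

**Lemma 3.2** *Let $0<\gamma,\delta\le1$ and $\gamma(1+\delta/4)^k>1$. Let $g:\{0,1\}^t\to\{-1,1\}$ and $B:(\{0,1\}^t)^k\to[-1,1]$ satisfy*
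$$\mathbb E\,[B(x_1,\dots,x_k)\,g(x_1)\cdots g(x_k)]\ge\gamma .$$
*Given access to $B$ and uniform labeled examples of $g$, a probabilistic algorithm finds, with probability at least $1/2$, a hypothesis that differs from $g$ on at most a $\delta$ fraction of inputs. The algorithm and the hypothesis use $\mathrm{poly}(t,k,1/\gamma,1/\delta)$ examples, coins, calls to $B$ and arithmetic operations.*

**Proof.** Put $\alpha=\delta/4$ and $\gamma_i=(1+\alpha)^i\gamma$. In round $i$ we hold a function $B_i$, equal to $\pm B$ with its first $i$ arguments fixed, whose correlation with $\prod_{j>i}g(x_j)$ is at least $\gamma_i$. We start with $B_0=B$. Since $\gamma_k>1$, this invariant forces $i<k$. Let
$$\varphi(x)=\mathbb E\Big[B_i(x,x_{i+2},\dots,x_k)\prod_{j>i+1}g(x_j)\Big],$$
so that $\mathbb E[\varphi g]\ge\gamma_i$. By Hoeffding's inequality and a union bound over $x$, polynomially many examples give an empirical average $\hat\varphi$ that is everywhere within $\alpha\gamma$ of $\varphi$, except with probability $1/(4k)$.

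Sample $\lceil\ln(4k)/(\alpha\gamma)\rceil$ points. If one of them has $|\hat\varphi(x)|\ge(1+2\alpha)\gamma_i$, fix the next argument to $x$ and multiply by the sign of $\hat\varphi(x)$. This gives $B_{i+1}$.

Otherwise output the sign of $\hat\varphi$. Except with probability $1/(4k)$, this happens only when such points have density at most $\alpha\gamma$. The error $e$ of the hypothesis then satisfies
$$(1-\alpha)\gamma_i\le\mathbb E[\hat\varphi g]\le\alpha\gamma_i+(1-e)(1+2\alpha)\gamma_i,$$
so $e\le4\alpha=\delta$. We stop after $k$ rounds in any case, and the total failure probability is at most $1/2$. □

**Proof of Theorem 3.1.** The implications $1\Rightarrow2\Rightarrow3$ follow from the definitions.

For $4\Rightarrow1$ we bet as in [7]. Fix a small rational $\alpha>0$. Multiply the capital by $2(1-\alpha)$ after a correct prediction and by $2\alpha$ after a mistake. After $N$ bits with $o(N)$ mistakes, the logarithm of the capital is $N(1+\log(1-\alpha))-o(N)$. Hence $\dim_{\mathrm p}(X)\le-\log(1-\alpha)$, which tends to 0 with $\alpha$.

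It remains to prove $3\Rightarrow4$. Let $d$ be rapid on $X$ with constant $c$. We may assume that $d$ is positive and exactly computable. For an integer $\ell$ put
$$\gamma=\ell^{-(c+1)},\qquad D=\ell^{c+2},\qquad k=\lceil\log\ell\rceil^2,\qquad\delta=1/\lceil\sqrt{\log\ell}\,\rceil .$$
Choose $\ell_0\ge2$ so that $(\gamma/2)(1+\delta/4)^k>1$ for all $\ell\ge\ell_0$.

*Step 1: from capital to correlation.* Let $\pi(w)=(d(w0)-d(w1))/(2d(w))$, so that $d(wb)=d(w)(1+(-1)^b\pi(w))$. Define
$$S(y,z)=\sum_{j<|z|}(-1)^{z[j]}\,\pi\big(y\,(z\upharpoonright j)\big).$$
Since $\ln(1+x)\le x$,
$$\ln d(yz)\le\ln d(y)+S(y,z).\tag{1}$$

Call $z\in\{0,1\}^{2^\ell}$ *easy after $y$* if some prefix $z'$ of $z$ has $S(y,z')\ge\gamma2^\ell$. Let $\pi_y(z')=0$ if some prefix of $z'$, possibly $z'$ itself, has already reached this threshold. Let $\pi_y(z')=\pi(yz')$ otherwise. Every $z$ that is easy after $y$ then satisfies
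$$2^{-\ell}\sum_{j<2^\ell}(-1)^{z[j]}\,\pi_y(z\upharpoonright j)\ge\gamma.\tag{2}$$

*Step 2: an auxiliary language.* Fix $L\in X$. Let $K\ge c+4$ be a constant, chosen in Step 5, that depends only on $d$ and $c$. *Stage $\ell$* consists of the lengths $n$ with $\ell^K\le n<(\ell+1)^K$. All of them satisfy $n\ge(D+1)\ell$.

For such an $n$ and $0\le i\le D$, a *node of depth $i$* is a string $u$ of length $n-(D+1-i)\ell$. Its *block* consists of the bits $L(ux)$ with $|ux|=n$, which are consecutive in $L$. If $i<D$, the children of $u$ are the nodes $uv$ with $v\in\{0,1\}^\ell$. Nodes of depth $D$ are *leaves*, and their blocks have $2^\ell$ bits.

Let $u$ have depth $i<D$, and let $\bar x=(x_1,\dots,x_k)$ with each $|x_j|=(D-i)\ell$. The corresponding *probe* is the string $z_{u,\bar x}$ of length $2^\ell$ given by
$$z_{u,\bar x}[v]=L(uvx_1)\oplus\dots\oplus L(uvx_k),$$
where $v\in\{0,1\}^\ell$ is also read as an integer.

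We define a language $L'$, empty below length $\ell_0$. For $\ell\ge\ell_0$, call stage $\ell$ *good* if all of its probes, at all of its lengths, are easy after $L'^{<\ell}$. If it is good, let $L'^{=\ell}$ be empty. Otherwise let $L'^{=\ell}$ be the first probe that is not easy after $L'^{<\ell}$.

At each length $\ell$, the language $L'$ is empty or is a parity of $k$ queries to $L$ of length less than $(\ell+1)^K$. So $L'$ belongs to every closed class containing $L$. It can be computed by exhaustive search over the probes, so it is in EXP if $L$ is. In either case $L'\in X$.

*There are infinitely many good stages.* Otherwise, $L'^{=j}$ is not easy after $L'^{<j}$ for any large $j$. Then (1) gives, for $2^\ell\le N<2^{\ell+1}$,
$$\ln d(L'\upharpoonright N)\le O(1)+\sum_{j=1}^{\ell}2^jj^{-(c+1)}=O\big(N/(\log N)^{c+1}\big).$$
This contradicts that $d$ is rapid on $X$.

*Step 3: predicting whole blocks.* Fix a length $n$ of stage $\ell$ and put $y=L'^{<\ell}$. For each child $uv$ of a node $u$ define
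$$g_{uv}(x)=(-1)^{L(uvx)},\qquad B_{uv}(\bar x)=\pi_y(z_{u,\bar x}\upharpoonright v).$$
The function $B_{uv}$ depends only on earlier stages and on the blocks of the earlier siblings of $uv$. It is therefore known before the block of $uv$ begins.

Run Lemma 3.2 on $B_{uv}$, with parameters $\gamma/2$, $\delta$ and $k$, for every possible choice of coins, example points and example labels. This requires no knowledge of $g_{uv}$. It produces a list of $2^{\ell^{O(1)}}$ *candidates* for the block of $uv$.

Call $uv$ *useful* if $\mathbb E_{\bar x}[B_{uv}(\bar x)\prod_jg_{uv}(x_j)]\ge\gamma/2$. By Lemma 3.2, a useful node has a candidate that is wrong on at most a $\delta$ fraction of its block.

Suppose the stage is good. Averaging (2) over $\bar x$ shows that, for every non-leaf $u$,
$$\mathbb E_v\,\mathbb E_{\bar x}\Big[B_{uv}(\bar x)\prod_jg_{uv}(x_j)\Big]\ge\gamma .$$
The inner expectation is at most 1, so at least a $\gamma/2$ fraction of the children of *every* non-leaf are useful. Count a leaf among its own ancestors. The fraction of leaves with no useful ancestor is then at most $(1-\gamma/2)^D\le e^{-\ell/2}$.

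*Step 4: the predictor.* At the start of each leaf, take as experts the candidates of its ancestors of depths $1,\dots,D$, restricted to that leaf. Predict the bits of the leaf with the deterministic Weighted Majority algorithm [20]. With $M$ experts, the best of which makes $b$ mistakes, this algorithm makes at most $3(b+\log M)$ mistakes. Before stage $\ell_0$, predict 0.

Suppose the stage is good. On a leaf with a useful ancestor, compare with the best candidate of its highest useful ancestor. These highest ancestors have disjoint blocks, so their best candidates make at most $\delta2^n$ mistakes in total. The predictor therefore makes at most
$$3\big(\delta+e^{-\ell/2}+\ell^{O(1)}2^{-\ell}\big)2^n$$
mistakes at length $n$. At the end of the stage it has seen $N=2^{(\ell+1)^K}-1$ bits, of which fewer than $2^{\ell^K}$ precede the stage. Its total number of mistakes is thus $o(N)$ along the good stages.

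*Step 5: running time.* Given $y$, the experts for a leaf can be computed with $2^{\ell^{O(1)}}$ operations and accesses to the input. The same bound holds for examining all the probes of one node. Neither exponent depends on $K$, because $d$ is evaluated only on strings of length at most $2^{\ell+1}$ and $|\bar x|\le kD\ell$.

Choose $K$ so that both bounds are $2^{O(\ell^K)}$. Then $y$ can be recomputed from the earlier stages in time $2^{O(\ell^K)}$. A prediction at length $n\ge\ell^K$ takes time $2^{O(n)}$, which is polynomial in the length of the input. The algorithm is the same for every $L$, so $X$ is predictable.

The argument uses $d$ only as a subroutine, so it relativizes. □

**Corollary 3.3** *Every closed class $\mathcal C$ satisfies*
$$\dim_{\mathrm p}(\mathcal C)=\dim_{\mathrm p_2}(\mathcal C)\in\{0,1\}\qquad\text{and}\qquad\dim(\mathcal C\mid\mathrm{EXP})\in\{0,1\}.$$
*In particular, a closed class that contains a single language of positive p-dimension has $\mathrm p_2$-dimension 1.*

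## 4 Dimension and PAC learning

This section proves the polynomial-time counterpart of [7, Theorem 4.1] for closed classes. By Theorem 3.1, it is enough to extract a small betting advantage from the learner.

**Theorem 4.1** *Assume $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. Then every PAC learnable closed class has p-dimension 0.*

The assumption is used only to obtain the following algorithm.

**Definition.** An *estimator* is a deterministic algorithm that receives $n$, $S$ and a circuit of size at most $S$, and runs in time $\mathrm{poly}(2^n,S)$. For each polynomial $q$ there must be infinitely many $n$ at which, on all inputs with $S\le q(n)$, its output is within $1/S$ of the acceptance probability of the circuit.

Umans [27] gives a constant $a$ and a generator with the following property. Given $S$ and the truth table of an $n$-variable function of circuit complexity at least $S^a$, it uses seeds of length $O(n)$, runs in time $\mathrm{poly}(2^n,S)$, and fools circuits of size $S$ within $1/S$. If $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$, padding gives a language $H\in\mathrm E\setminus\mathrm{P/poly}$. Using the table $H^{=n}$ and averaging over all seeds yields an estimator.

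Let $T=2^t$ with $1\le t\le n$, and let $u\in\{0,1\}^{n-t}$. The *window* $L_u\in\{0,1\}^T$ lists the bits $L(uv)$ for $v\in\{0,1\}^t$.

**Definition.** A *test* is a probabilistic polynomial-time algorithm $A(u,z)$. It *recognizes $L$ at $(n,T,\eta)$* if, for every $u\in\{0,1\}^{n-t}$ and every $z$ within Hamming distance $\eta T$ of $L_u$,
$$\Pr[A(u,z)\text{ accepts}]\ge\Pr[A(u,U)\text{ accepts}]+1/3,$$
where $U$ is uniform in $\{0,1\}^T$.

The next lemma turns the noise tolerance $\eta$ into capital. Filling the unseen labels at random is a device from transductive on-line learning [15, 4]. Here the acceptance probability may rise in a few large steps, from which bounded bets gain little. We use the tolerance to leave those steps out.

**Lemma 4.2** *Suppose that an estimator exists. For every test $A$ there is a p-computable martingale $d$ with the following property. Let $A$ recognize $L$ at $(n,T_n,\eta_n)$ for all large $n$, where $T_n\le n^{O(1)}$ and $2^{-n}\le\eta_n\le1/2$. Then, for infinitely many $n$,*
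$$\ln d(L^{\le n})\ge\eta_n^2\,2^n/256-2n .$$

**Proof.** For $1\le t,e\le n$, put $T=2^t$ and $\eta=2^{-e}$. We define a martingale $d_{n,t,e}$ that starts at 1 and bets only on length $n$, one window at a time.

On window $u$ it keeps a partial assignment $\sigma\in\{0,1,*\}^T$, initially $*^T$. Let $\Phi(\sigma)$ be the probability that $A(u,z)$ accepts when $z$ is a uniform completion of $\sigma$. At position $j$ let
$$g=\tfrac12\big(\Phi(\sigma[j\leftarrow0])-\Phi(\sigma[j\leftarrow1])\big).$$
Writing the bit $b$ at position $j$ changes $\Phi$ by $(-1)^bg$.

Each value of $\Phi$ is the acceptance probability of a circuit of size $\mathrm{poly}(n,T)$. Use the estimator, with $S=\mathrm{poly}(n,T)\ge12T$, to compute an estimate $\hat g$ of $g$. Let $p_j$ be $\eta T\hat g$ truncated to $[-1,1]$.

When the bit $b$ is revealed, put $y_j=(-1)^b$ and multiply the capital by $1+\eta p_jy_j/8$. If $\eta T\hat gy_j>1$, *skip* the position, leaving $\sigma[j]=*$. Otherwise write $b$ there.

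Suppose that $A$ recognizes $L$ at $(n,T,\eta)$ and that all estimates are within $1/(12T)$. A skipped position has $p_jy_j=1$. Every other position has $p_jy_j\ge\eta T\hat gy_j\ge\eta Tgy_j-\eta/12$. If $r$ positions of the window are skipped, then
$$\sum_jp_jy_j\ge r+\eta T\big(\Phi(\sigma_{\rm final})-\Phi(*^T)\big)-\eta T/12 .$$

If $r\le\eta T$, every completion of $\sigma_{\rm final}$ is within distance $\eta T$ of $L_u$, so the difference in parentheses is at least $1/3$. If $r>\eta T$, we use that this difference is at least $-2/3$, because recognition forces $\Phi(*^T)\le2/3$. In both cases $\sum_jp_jy_j\ge\eta T/4$.

Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, each window adds at least $\eta^2T/32-\eta^2T/64$ to the natural logarithm of the capital. Thus $\ln d_{n,t,e}(L^{\le n})\ge\eta^22^n/64$.

Now let $d=\sum_{n\ge1}2^{-n}n^{-2}\sum_{t,e}d_{n,t,e}$. The martingales for lengths not yet reached equal 1, so $d$ is p-computable. Since $T_n$ is polynomially bounded, the estimates for $T=T_n$ are accurate at infinitely many $n$. Rounding $\eta_n$ down to a power of two gives the stated bound. □

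It remains to build a test from a learner. As in the connections between learning and refutation [28, 16], the test checks whether the learner succeeds. We absorb the noise into the distribution of the examples.

**Proof of Theorem 4.1.** Let $\mathcal C$ be closed and PAC learnable, and let $L\in\mathcal C$. Put $k=2\lceil\log n\rceil^2+1$. For $x_i\in\{0,1\}^n$ and bits $b_i$ define
$$L^*(x_1b_1\cdots x_kb_k)=\mathrm{Majority}\big(L(x_1)\oplus b_1,\dots,L(x_k)\oplus b_k\big),$$
and let $L^*$ be empty at other lengths. The length $k(n+1)$ determines $n$, and $L^*\in\mathcal C$.

On input $(u,z)$, the test draws $m+1$ independent examples, where $m=\lfloor\sqrt T\rfloor$. For each example it chooses $v_1,\dots,v_k\in\{0,1\}^t$ and a label $b$ uniformly. The instance is given by
$$x_i=uv_i,\qquad b_i=z[v_i]\oplus b.$$
The test gives the learner the first $m$ examples and the last instance. It accepts if the learner outputs the last label. This test does not depend on $L$.

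Choose a polynomially bounded power of two $T$ with $m\ge n+m_{L^*}(k(n+1))$.

Suppose $z$ is within distance $T/4$ of $L_u$. The bit $L(x_i)\oplus b_i$ equals $b$ unless $z$ and $L_u$ differ at $v_i$. By Hoeffding's inequality, the label of an example disagrees with $L^*$ with probability at most $e^{-k/8}=n^{-\omega(1)}$. The instances are independent and identically distributed, so the test accepts with probability at least $9/10-o(1)$.

Suppose instead that $z$ is uniform. Except with probability $k^2(m+1)/T=o(1)$, the positions used in the last example are distinct and occur in no other example. Its label is then independent of everything the learner sees. The test accepts with probability at most $1/2+o(1)$.

So the test recognizes $L$ at $(n,T,1/4)$ for all large $n$. Lemma 4.2 gives a single martingale that is rapid on $\mathcal C$, and Theorem 3.1 gives $\dim_{\mathrm p}(\mathcal C)=0$. □

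If $\mathrm{EXP}\subseteq\mathrm{P/poly}$, then P/poly contains E and has p-dimension 1. For Boolean circuits the assumption is therefore exactly the right one.

**Corollary 4.3**

1. *If Boolean circuits are PAC learnable, then $\dim_{\mathrm p}(\mathrm{P/poly})=0$ if and only if $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$.*
2. *If $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$, then every closed class of positive p-dimension is inherently unpredictable.*

The expected dimension of P/poly is 1, since strong pseudorandom generators prevent it from having measure 0 [26]. The corollary derives nonlearnability from positive dimension, without assuming such generators.

The next theorem uses the full strength of condition 3 in Theorem 3.1. A *natural test against size $s(t)$* is a probabilistic polynomial-time algorithm on truth tables of length $2^t$. For all large $t$, it must accept each table of circuit size at most $s(t)$ with probability at least $2/3$, and a uniform table with probability at most $1/3$. This is the constant-density form of a natural proof [25].

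**Theorem 4.4** *Assume $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$. Each of the following implies $\dim_{\mathrm p}(\mathrm{P/poly})=0$.*

1. *There is a natural test against some size $2^{t-o(t)}$. This holds, in particular, if the minimum circuit size problem is in BPP.*
2. *For some $\nu(t)=2^{-o(t)}$ there is a learner with the following guarantee. It receives $t$, $s$ and membership queries to a $t$-variable function within relative distance $\nu(t)$ of a circuit of size $s$. In time $\mathrm{poly}(s,t)$ it outputs, with probability at least $2/3$, a circuit that agrees with that function on at least $3/4$ of the inputs.*

**Proof.** Let $L$ have circuits of size $n^a$ for large $n$. Let $T=2^t$ be the least power of two that is at least $n^b$, for a sufficiently large constant $b>a$. We show that a fixed test recognizes $L$ at $(n,T,1/n)$ for all large $n$.

In case 1, a string within distance $T/n$ of a window has circuit size at most $n^a+O(tT/n)\le T^{1-1/(2b)}$. The natural test therefore suffices.

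In case 2, fix $\theta>0$ so that the learner with $s=\lfloor T^\theta\rfloor$ runs in time $\sqrt T$ for large $T$. Run it on $z$ for that long, and accept if its output agrees with $z$ on at least $3/4$ of the positions. We have $\nu(t)\ge1/n$, and $s\ge n^a$ when $b$ is large. So strings within distance $T/n$ of a window are accepted with probability at least $2/3$. A uniform string is accepted with probability at most $2^{\sqrt T+1}e^{-T/8}=o(1)$, by a union bound over the outputs.

In both cases Lemma 4.2 gives a martingale that is rapid on P/poly with $c=3$. Apply Theorem 3.1. □

Hirahara and Nanashima [11] obtain worst-case sequence extrapolation, for more general sources, from an algorithm that approximates time-bounded Kolmogorov complexity; see also the survey [8]. Theorems 4.1 and 4.4 obtain sequential prediction of truth tables from hypotheses about circuits alone.

## 5 Dimension and uniform-distribution learning

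The proof of [7, Theorem 4.1] runs the learner only on the uniform distribution. This section shows that no relativizing proof of Theorem 4.1 can do the same. It also shows that the exponent in the first part of Theorem 4.4 is optimal for relativizing proofs.

Here the *size* of an oracle circuit is the length of its encoding. It bounds the number of inputs and the length of every query.

**Theorem 5.1** *For every $\epsilon\in(0,1)$ there is an oracle relative to which all of the following hold.*

1. *Circuits of size $s$ are PAC learnable under the uniform distribution, from random examples, in time polynomial in $s$ and in the inverse accuracy and confidence parameters.*
2. *There is a deterministic natural test against size $2^{(1-\epsilon)t}$.*
3. *$\mu_{\mathrm p}(\mathrm{P/poly})=0$, and hence $\mathrm{EXP}\not\subseteq\mathrm{P/poly}$.*
4. $\dim_{\mathrm p}(\mathrm{P/poly})=1$.

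**Proof.** We construct the oracle at random and show that each claim holds with probability 1. Circuits will be able to read a random language $f$ by using secret keys. The oracle will recognize their outputs, but only through events that are very unlikely before they occur. This keeps it from revealing the next bit of $f$.

*The oracle.* Fix an integer $c\ge20/\epsilon$. A *level* is a power of two $m\ge2$, and we write $h=\lfloor m^{1/c}\rfloor$. Give the bit $f(x)$ the position whose binary numeral is $1x$, leaving position 0 unused. Length $n$ then occupies $[2^n,2^{n+1})$. A *dyadic interval* has the form $[j2^r,(j+1)2^r)$.

Choose the following objects independently:

- uniformly random languages $f$ and $R$;
- a uniformly random key $\kappa_n\in\{0,1\}^{n^c}$ for each $n$;
- for each level $m$, a set of *marked* dyadic subintervals of $[0,2^{h+1})$, each marked independently with probability $h^{-3}$.

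The oracle answers three kinds of queries.

- A query $(\kappa,x)$ with $|\kappa|=|x|^c$ returns $f(x)$ if $\kappa=\kappa_{|x|}$, and 0 otherwise.
- A query $(x,1^{2^{|x|}})$ returns $R(x)$.
- A query $(\bar x,w)$, where $\bar x$ is a list of $m$ strings of equal length and $w\in\{0,1\}^m$, returns a bit $V_m(\bar x,w)$.

We define $V_m$ by induction on the level. A *program of level $m$* is an oracle circuit of size at most $m^{1-\epsilon}$, together with a guess for every key of length at most $m^{1-\epsilon}$. It is run with the guessed keys in place of the true ones. It can query $V_{m'}$ only for $m'<m$, and by induction it depends on $f$ only at positions below $2^{h+1}$. The guesses have total length at most $m^{1-\epsilon+1/c}$. For large $m$ there are thus at most $2^p$ programs, where $p=m^{1-\epsilon/2}$.

Fix $R$ and the marks of the lower levels. For $0\le i\le2^{h+1}$ let
$$Q_i(\bar x,w)=\Pr_f\big[\text{some program of level }m\text{ labels }\bar x\text{ by }w\ \big|\ \text{the bits of }f\text{ at positions}<i\big].$$
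Set $V_m(\bar x,w)=1$ if $Q_0\ge2^{-m/2}$, or if some interval $[a,b)$ marked at level $m$ satisfies
$$Q_b\ge2^{-m/2}\qquad\text{and}\qquad Q_b\ge2^{h^2}Q_a.\tag{3}$$
Otherwise set it to 0. By induction, $V_m$ does not depend on the true keys, and it depends on $R(x)$ only when $2^{|x|}\le m$.

*Random labelings are rejected.* For all $\bar x$ and $i$ we have $\sum_wQ_i(\bar x,w)\le2^p$. So for large $m$ the number of accepted $w$ is at most
$$(2^{h+1}+1)\,2^{p+m/2}\le2^m/10.\tag{4}$$

*True labelings are accepted.* Fix $f$, $R$, the lower marks, a program and a list $\bar x$. Let $w$ be the labeling that the program produces. Then $Q_{2^{h+1}}=1$ and $Q_{i+1}\le2Q_i$. The numbers $q_i=\log Q_i$ are therefore finite, end at 0, and rise by at most 1 per step. If $q_0\ge-m/2$ the query is accepted, so suppose $q_0<-m/2$.

Let $\Lambda=2(h+1)h^2+1$ and $J=\lfloor m/(2\Lambda)\rfloor$. For $0\le j\le J$, let $\tau_j$ be the least index from which $q_i$ stays at or above $-m/2+j\Lambda$. Minimality gives $q_{\tau_j}<-m/2+j\Lambda+1$. Hence, for $j<J$,
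$$q_{\tau_{j+1}}-q_{\tau_j}>2(h+1)h^2.$$

The interval $[\tau_j,\tau_{j+1})$ is a disjoint union of at most $2(h+1)$ dyadic intervals, so one of them satisfies (3). This gives $J$ distinct intervals, determined independently of the marks of level $m$. The probability that none is marked is at most
$$(1-h^{-3})^J=\exp\big(-\Omega(m^{1-6/c})\big)\le2^{-3p}$$
for large $m$.

Apply Markov's inequality, a union bound over programs, and the Borel–Cantelli lemma. Almost surely, the following hold for all large $m$ and all programs of level $m$:

- $V_m$ accepts the program's labeling of at least $9/10$ of the lists of $m$ inputs.
- If the program has $\log m$ inputs, $V_m$ accepts its truth table, with $\bar x$ listing all inputs in order.

With the true keys as guesses, the programs include all oracle circuits of size at most $m^{1-\epsilon}$. Together with (4), this proves claim 2.

*Proof of claim 1.* Let the target have size $s$, and let $\delta$ be half the allowed error. Let $G$ be the parity of $k$ copies of the target on disjoint inputs. Choose a level $m=\mathrm{poly}(s,k)$ large enough for the preceding statements to apply to $G$. A sufficiently large $k=\mathrm{poly}(s,1/\delta)$ satisfies $(1+\delta/4)^k>m$. Uniform examples of $G$ can be assembled from uniform examples of the target.

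We use Yao's hybrid argument. Let $a_j$ be the probability that $V_m$ accepts a uniform list whose first $j$ labels come from $G$ and whose other labels are random. Then $a_m-a_0\ge4/5$.

Choose $j\in\{1,\dots,m\}$ uniformly. Fill the earlier places of a list with labeled examples of $G$, and the later places with random instances and random labels. Let $B(x)$ be the answer of $V_m$ with $(x,0)$ in place $j$, minus its answer with $(x,1)$ there. The expected correlation of $B$ with $(-1)^G$ is $2(a_m-a_0)/m\ge8/(5m)$. So with probability at least $3/(5m)$ the correlation is at least $1/m$.

In that event Lemma 3.2 yields, with probability at least $1/2$, a hypothesis of error at most $\delta$. Repeat polynomially many times and select the best hypothesis on fresh examples.

*Proof of claim 3.* Oracle circuits of size at most $2^{n/10}$ do not depend on $R^{=n}$. Cut $R^{=n}$ into $2^{\lfloor n/2\rfloor}$ strings of equal length and use them as sample inputs. By Hoeffding's inequality, a union bound and the Borel–Cantelli lemma, almost surely for all large $n$ they estimate the acceptance probability of every such circuit within $2^{-n/10}$. So an estimator exists relative to the oracle.

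The test of claim 2 recognizes each $L\in\mathrm{P/poly}$ at $(n,T,1/(2T))$ for all large $n$ and a suitable polynomially bounded $T$, since this tolerance allows no errors. The proof of Lemma 4.2 relativizes. It gives one martingale that is unbounded on every such $L$.

*Proof of claim 4.* With the keys as advice, $f$ belongs to P/poly relative to the oracle. By Theorem 3.1, it suffices to show that almost surely every polynomial-time oracle predictor has limiting mistake rate $1/2$ on $f$.

Call a position *covered* if it lies in a marked interval of some level. A position of length $n$ can be covered only at levels with $h\ge n$. At each such level this has probability at most $(h+2)h^{-3}$. The levels are powers of two, so the total is $O(n^{-2})$. By Markov's inequality and the Borel–Cantelli lemma, almost surely at most an $n^{-1/2}$ fraction of length $n$ is covered, for all large $n$.

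Fix a predictor $P$. For a position $i$ of length $n$, simulate $P$ on the bits before $i$, with two changes to the oracle:

- Key queries for lengths at least $n$ return 0.
- Each $V_m$ checks (3) only on marked intervals with $b\le i$. The quantities $Q_a,Q_b$ keep their original definitions.

This run is determined by $R$, the marks, the keys for lengths below $n$, and the bits of $f$ before $i$. Condition on these data and suppose that $i$ is not covered. We bound the probability that a given query of the simulated run has a different true answer.

For a key query this probability is at most $2^{-n^c}$. For a query to $V_m$, some marked $[a,b)$ with $b>i$ must satisfy (3). Then $h\ge n$, and $a>i$ because $i$ is not covered. Given the bits before $a$, the variable $Q_b$ is nonnegative with mean $Q_a$. So (3) has probability at most $2^{-h^2}$. There are fewer than $2^{h+2}$ dyadic intervals, which bounds the total by $2^{n+2-n^2}$.

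The simulated runs at length $n$ make $2^{O(n)}$ queries altogether. By the Borel–Cantelli lemma, almost surely the real and simulated predictions agree at all but finitely many uncovered positions.

Each bit of $f$ is independent of the earlier bits, $R$, the marks and the keys. The mistakes of the simulated predictions are therefore independent fair coin flips. The covered positions have density 0, so the mistake rate of $P$ tends to $1/2$ almost surely. There are countably many predictors, and claim 4 follows. □

## 6 Future work

Theorem 3.1 uses parities and nonuniform reductions, so it leaves open whether NP/poly or NP can have intermediate p-dimension. We have also not proved a converse to Theorem 4.1. It would be interesting to know whether $\dim_{\mathrm p}(\mathrm{P/poly})=0$ yields a uniform algorithm that learns circuits from random examples in subexponential time.
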